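# Sharp Thresholds for Anti-Learning by Every Separating Hyperplane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anti-learning is good performance on the training set combined with worse than random performance on new data. This paper determines when i.i.d. data can force it on *every* hyperplane that separates the training set. Consider $n$ examples in dimension $d$, with $n$ and $d$ growing proportionally and a minority class of probability $p$. Balanced accuracy can be forced below $1/2$ if and only if $p\ne1/2$ and $n/d<1/(2p(1-p))$. The area under the ROC curve can be forced below $1/2$ if and only if $n/d<2/p$. The balanced accuracies that can be forced have infimum $1/4$, and the smallest area that can be forced is $e^{-\Theta(1/p)}$. The impossibility statements all follow from a distribution-free entropy inequality between the error rates of the two classes.

## 1 Introduction

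A classifier that fits its training set is normally expected to do at least as well as a coin on new examples. Kowalczyk and Chapelle [9], motivated by biological data, showed how badly this can fail. On certain class symmetric polyhedra, the support vector machine, the perceptron and several other methods order all off-training points in reverse. They called the effect *anti-learning* and argued that it is a property of the data.

Their theorem concerns classifiers in a cone generated by the training points. Its test set is the complement of the training set, and its sample size does not exceed the dimension. The study of i.i.d. sampling was left as an open direction.

In this paper we take the claim that anti-learning belongs to the data literally. We ask for an i.i.d. source whose training sample is linearly separable, while *all* separating hyperplanes are worse than random. No choice of margin, initialisation or optimiser then helps a learner that fits the sample with a hyperplane. We find exactly the class proportions and sample sizes at which this can happen, for both performance measures used in [9].

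Section 2 introduces the examples, and Section 3 proves the threshold theorem. Its main ingredient (Section 3.1) says that some separating hyperplane has class error rates asymptotically at most $q_+$ and $q_-$, where
$$p\,q_+\ln\frac{q_+}{1-q_+}+(1-p)\,q_-\ln\frac{q_-}{1-q_-}\le0 .$$
Section 3.3 treats noise-free data. Section 4 discusses the results and earlier work.

## 2 Geometry of Totally Anti-Learning Data

Let $P$ be a distribution on $\mathbb R^d\times\{\pm1\}$ with class probabilities $p_+=p\in(0,1/2]$ and $p_-=1-p$. The training set $T=((x_i,y_i))_{i\le n}$ is an i.i.d. sample from $P$. A *hyperplane* is an affine function $f:\mathbb R^d\to\mathbb R$. It *separates* $T$ if $y_if(x_i)>0$ for all $i$.

We write $\Phi$ for the standard normal distribution function and $(\cdot)_+$ for the coordinatewise positive part. "With high probability" means with probability tending to 1 as the sample size grows.

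### 2.1 Performance Measures

We use the population versions of the measures in [9].

**Accuracy.** With $\mathrm{err}_y(f):=P(yf(x)\le0\mid y)$, the balanced accuracy is
$$\mathrm{ACC}(f)=1-\tfrac12\big(\mathrm{err}_+(f)+\mathrm{err}_-(f)\big).$$

**Area Under ROC.** For independent draws $x^+$ and $x^-$ from the two classes,
$$\mathrm{AROC}(f)=\mathbb P\big(f(x^+)>f(x^-)\big)+\tfrac12\mathbb P\big(f(x^+)=f(x^-)\big).$$

Random guessing gives $1/2$ for both measures. Two correctly classified points are correctly ordered, so
$$\mathrm{AROC}(f)\ge(1-\mathrm{err}_+(f))(1-\mathrm{err}_-(f)).\tag1$$

**Definition 1.** Let $\mathrm M\in\{\mathrm{ACC},\mathrm{AROC}\}$ and $\rho>0$. A value $\lambda$ *can be forced* at $(p,\rho)$ if there are distributions $P_n$, in dimension $d=\lfloor\rho n\rfloor$ and with $p_+=p$, such that with high probability

1. the sample $T\sim P_n^n$ is separable, and
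2. every hyperplane $f$ separating $T$ has $\mathrm M(f)\le\lambda$.

Let $\Lambda_{\mathrm M}(p,\rho)$ be the infimum of these values. We say that *total anti-learning* is possible if $\Lambda_{\mathrm M}(p,\rho)<1/2$.

The distributions are arbitrary, so the definition covers every fixed feature map into $\mathbb R^d$.

### 2.2 Two Gaussian Families

We need three standard facts about Gaussian matrices.

**Lemma 1.** *Let $\Gamma$ be an $m\times k$ matrix of independent standard normal variables, let $h$ be standard normal, and let $t>0$. Each of the following holds with probability at least $1-e^{-t^2/2}$.*

*(i) $\|(\Gamma w)_+\|\ge(\sqrt{m/2}-\sqrt k-2-t)\|w\|$ for all $w\in\mathbb R^k$.*

*(ii) The system $\Gamma w+a>0$ has a solution, provided the fixed vector $a\in\mathbb R^m$ satisfies, for some $\beta\ge0$,*
$$\Omega:=\Big(\sum_i\mathbb E(h-\beta a_i)_+^2\Big)^{1/2}<\sqrt k-1-t.$$

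*(iii) $\|\Gamma\|\le\sqrt m+\sqrt k+t$.*

The proof is in the Appendix.

**Example 1 (Concentric classes).** Let $p<1/2$ and $p/(1-p)<s<1$. The negative class is $\mathcal N(0,I_k)$ and the positive class is $\mathcal N(0,s^2I_k)$. Put
$$\mu:=1-p-p/s>0,\qquad A:=1-p+p/s^2,\qquad\delta:=\mu^2/(7A)\le1/7.$$

**Proposition 1.** *Draw $m$ points from Example 1, with $k/m\to1/2-\delta$. With high probability the sample is separable, and every separating hyperplane $f(x)=w\cdot x+b$ has $b<0$ and*
$$\mathrm{err}_+(f)=\Phi(\tau/s),\quad\mathrm{err}_-(f)=\Phi(-\tau)\quad\text{for some }\ \tau\in\Big[\frac{\delta}{2\sqrt A},\frac{2s}{\sqrt p}\Big].\tag2$$
*In particular, $\mathrm{ACC}(f)\le1/2-c(p,s)$ with $c(p,s)>0$.*

*Proof.* Let $\Gamma$ have rows $-x_i$ for negative points and $x_i/s$ for positive points. Put $a_i=1$ and $a_i=-1/s$, respectively. Then $\Gamma$ is a standard Gaussian matrix independent of the labels, and $f$ separates the sample exactly when $\Gamma w-ba>0$.

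In Lemma 1(ii), $\Omega^2/m$ converges in probability to
$$F(\beta)=(1-p)\,\mathbb E(h-\beta)_+^2+p\,\mathbb E(h+\beta/s)_+^2 .$$
We have $F(0)=1/2$, $F'(0)=-2\mu/\sqrt{2\pi}$ and $F''\le2A$. Hence
$$\min_{\beta\ge0}F\le\frac12-\frac{\mu^2}{2\pi A}<\frac12-\delta.$$
So, with high probability, there is a separating hyperplane with $b=-1$.

Any separating $(w,b)$ satisfies $\|(-\Gamma w)_+\|\le|b|\,\|a\|$. Now $\|a\|^2/m\to A$ and $\sqrt{1/2}-\sqrt{1/2-\delta}\ge\delta/\sqrt2$. Lemma 1(i) therefore gives $|b|\ge\delta\|w\|/(2\sqrt A)$, which excludes $b=0$. The separating pairs form a convex set, so all of them have $b<0$.

The $(p+o(1))m$ positive points have $(\Gamma w)_i>|b|/s$. By Lemma 1(iii), $|b|\le2s\|w\|/\sqrt p$. This proves (2) with $\tau=|b|/\|w\|$. Finally,
$$\mathrm{ACC}(f)=\tfrac12-\tfrac12\big(\Phi(\tau/s)-\Phi(\tau)\big),$$
and the difference in parentheses has a positive minimum on the interval in (2). □

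Every hyperplane has $\mathrm{AROC}=1/2$ in Example 1. Reversing the ordering requires a second construction.

**Example 2 (Displaced cluster).** Let $\rho>p/2$, and choose $\eta\in(0,1/2]$ with $\eta/8+p/2<\rho$. Put
$$k=\lfloor\eta n/8\rfloor,\quad k'=\lfloor\rho n\rfloor-1-k,\quad v=\min(p,\eta/800),\quad M=\sqrt{\eta/(200v)}\ge2.$$
With $G$ and $G'$ standard Gaussian vectors, draw $x=(x_0,x',x'')\in\mathbb R\times\mathbb R^k\times\mathbb R^{k'}$ as follows.

| Label | Point | Probability |
|---|---|---|
| $-1$ | $(1,G,0)$ | $\eta$ |
| $-1$ | $(1,0,0)$ | $1-p-\eta$ |
| $+1$ | $(M,G,0)$ | $v-n^{-1/2}$ |
| $+1$ | $(0,0,0)$ | $n^{-1/2}$ |
| $+1$ | $(1,0,G')$ | $p-v$ |

**Proposition 2.** *With high probability a sample of size $n$ from Example 2 is separable, and every separating hyperplane has*
$$\mathrm{AROC}(f)\le\frac12-\frac v{2p}\big(1-e^{-M^2/144}\big)+o(1).\tag3$$

*Proof.* Write $f(x)=b-\gamma x_0+w\cdot x'+w'\cdot x''$. To separate the sample, take $b=1$ and $\gamma=2$. This classifies the second and fourth types of point correctly.

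The first and third types require $-w\cdot G+1>0$ and $w\cdot G-(2M-1)>0$. Apply Lemma 1(ii) with $\beta=2$. Since $\mathbb E(h-2)_+^2<0.006$, the limit of $\Omega^2/n$ is at most
$$0.006\,\eta+v(1+16M^2)\le0.091\,\eta<\eta/8,$$
so a suitable $w$ exists. For the fifth type use $\beta=0$. The limit is then at most $p/2<\lim k'/n$, so a suitable $w'$ exists.

Now let $f$ be any separating hyperplane. With high probability the origin is in the sample, so $b>0$. There are $m\sim8k$ points $(1,G_i,0)$, and Lemma 1(i) gives $\max_iw\cdot G_i\ge\|w\|/3$ for all $w$. These points are negative, hence
$$\gamma>\gamma-b>\|w\|/3.\tag4$$

Compare a new point of the third type with a new negative point of either type. The difference of their scores is Gaussian, with mean $-(M-1)\gamma$ and variance at most $2\|w\|^2\le18\gamma^2$. It is nonnegative with probability at most
$$\tfrac12e^{-(M-1)^2/36}\le\tfrac12e^{-M^2/144}.$$
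For a point of the fifth type the difference is symmetric about 0 and contributes exactly $1/2$. Averaging over the positive class gives (3). □

## 3 Learning/Anti-Learning Threshold Theorem

**Standing Assumption:** The numbers $p\in(0,1/2]$ and $\rho>0$ are fixed as $n\to\infty$.

Define
$$\psi(q):=q\ln\frac q{1-q},\qquad\psi(0):=0,\quad\psi(1):=\infty,\qquad\kappa:=-\min\psi=0.278\ldots$$

**Theorem 1.**

*(i) $\Lambda_{\mathrm{ACC}}(p,\rho)<1/2$ if and only if $p<1/2$ and $\rho>2p(1-p)$.*

*(ii) $\Lambda_{\mathrm{AROC}}(p,\rho)<1/2$ if and only if $\rho>p/2$.*

*(iii) With $\rho_*=\min(\rho,1/2)$,*
$$\Lambda_{\mathrm{ACC}}(p,\rho)\ge\frac{1-\rho_*}{2(1-p)}>\frac14,\qquad\lim_{p\to0}\Lambda_{\mathrm{ACC}}(p,\rho)=\frac{1-\rho_*}2 .$$

*(iv) $\Lambda_{\mathrm{AROC}}(p,\rho)\ge\frac14e^{-\kappa/p}$. If $\rho\ge1/2$, then also $\Lambda_{\mathrm{AROC}}(p,\rho)\le\frac12e^{-c/p}$, where $c>0$ is an absolute constant.*

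We prove the upper bounds here and the lower bounds in Section 3.2.

*Proof of the upper bounds.* (i) Choose $\eta\in(0,1)$ with $2p(1-p)+\eta/2<\rho$, and fix $s$ and $\delta$ as in Example 1. Split the coordinates into blocks of sizes $k=\lfloor(1/2-\delta)\eta n\rfloor$ and $k'=d-k$. Draw a point as follows, setting the unused block to zero.

- With probability $\eta$, draw from Example 1 in the first block.
- Otherwise, draw a label that is positive with probability $p$. Independently draw $\xi$ uniformly from $[0,1]$, and put $(1,\xi,\dots,\xi^{k'-1})$ in the second block.

Proposition 1 gives a hyperplane $(w,b)$ that separates the points of the first kind. Order the other points by $\xi$. With high probability their labels change $\big(2p(1-p)(1-\eta)+o(1)\big)n<k'$ times, so a polynomial of degree less than $k'$ separates them. Subtracting $b$ from its constant coefficient combines the two solutions into one separating hyperplane.

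On the second component the label is independent of $x$, so every hyperplane has balanced accuracy at most $1/2$ there. The first component has weight $\eta$ in each class. Hence every separating hyperplane has $\mathrm{ACC}\le1/2-\eta\,c(p,s)$.

(ii) This is Proposition 2.

(iii) In Example 1 take $s=p^{2/3}$ and let $p\to0$. Then $\mu\to1$ and $A\sim p^{-1/3}$. By (2), $\tau\le2p^{1/6}$, and $\tau/s$ is at least a constant times $p^{-1/6}$. Thus $\mathrm{err}_+\to1$ and $\mathrm{err}_-\to1/2$, uniformly over separating hyperplanes.

Now put $\eta=2\rho_*$. With probability $\eta$, draw from this version of Example 1, with $p/\eta$ in place of $p$ and with $k=\lfloor(1/2-\delta)\eta n\rfloor\le d$. Pad with zero coordinates. Otherwise, draw the origin with a negative label. Since $b<0$ in Proposition 1, the sample remains separable. As $p\to0$ the class errors tend to $1$ and $\rho_*$.

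(iv) Take $\eta=1/2$ in Example 2. If $p\le1/1600$, then $v=p$ and $M^2=1/(400p)$, and (3) is the required bound. For larger $p$, the right side of (3) is below $1/2$ by an absolute constant, and it suffices to decrease $c$. □

### 3.1 An Entropy Inequality for the Class Errors

For $q=(q_+,q_-)\in[0,1]^2$ write $\bar q=p_+q_++p_-q_-$. Define the compact set
$$K:=\big\{q\in[0,1]^2:\ p_+\psi(q_+)+p_-\psi(q_-)\le0,\ \ \bar q\le\rho\big\}.$$

**Theorem 2.** *For every $\varepsilon>0$ there are $C,c>0$, depending only on $p,\rho,\varepsilon$, with the following property. Let $P$ be any distribution with $p_+=p$ in dimension $d\le\rho n$. With probability at least $1-Ce^{-cn}$, either $T$ is not separable, or there are a separating hyperplane $f$ and a point $q\in K$ with*
$$\mathrm{err}_y(f)\le q_y+\varepsilon\qquad\text{for }y=\pm1.$$

There is no assumption of a density, a margin or general position.

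The hyperplane comes from a randomised support vector machine. Replace $(x,y)$ by $z=y(x,1)\in\mathbb R^{d+1}$, and attach to it an independent *mark* $r$, uniform on $[1,2]$. Let $\nu$ be the law of $(z,r)$. Draw an independent standard Gaussian vector $g\in\mathbb R^{d+1}$, and for large $\sigma$ consider
$$w_\sigma:=\arg\min\big\{\|w-\sigma g\|^2:\ w\cdot z_i\ge r_i\ \text{ for all }i\big\}.\tag5$$

We describe the possible sets of support vectors, allowing arbitrary real marks. Let $B$ be a possibly empty family of marked points with linearly independent vectors $z$, and let $\Pi_B$ be the orthogonal projection onto their span. Put $u_B=g-\Pi_Bg$. Let $v_B$ be the vector in the span with $v_B\cdot z=r$ for all $(z,r)\in B$.

- $B$ is *admissible* if $-\Pi_Bg$ is a combination of its vectors with strictly positive coefficients. The empty family is admissible, and dependent families are not.
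- $B$ *accepts* $(z,r)$ if $(\sigma u_B+v_B)\cdot z-r$ is positive for all large $\sigma$. It *rejects* $(z,r)$ if this quantity is negative for all large $\sigma$.
- An admissible subfamily of a finite sequence is a *basis* if it accepts all the remaining points. It is an *anti-basis* if it rejects all of them. Subfamilies are distinguished by their index sets.

A point that is neither accepted nor rejected has $r=v_B\cdot z$, so such points have $\nu$-measure zero. Let $q_y(B)$ be the probability that $B$ rejects a new marked point of class $y$.

**Lemma 2.**

*(i) For every $g$, a finite sequence of marked points has at most one basis. If $B$ is a basis, then $w_\sigma=\sigma u_B+v_B$ for all large $\sigma$.*

*(ii) Almost surely, if $T$ is separable, then its marked version has a basis.*

*(iii) For every finite sequence of marked points, the expectation over $g$ of the number of anti-bases is at most 1.*

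*Proof.* (i) For large $\sigma$, the vector $w=\sigma u_B+v_B$ satisfies the constraints in $B$ with equality and all the others strictly. Moreover, $w-\sigma g=v_B-\sigma\Pi_Bg$ is a positive combination of the vectors in $B$. By the Karush–Kuhn–Tucker conditions, $w$ is the unique solution of (5). Hence $B$ is the set of tight constraints of $w_\sigma$ for all large $\sigma$, which determines it.

(ii) Separability makes (5) feasible. By the same conditions and Carathéodory's theorem, $w_\sigma-\sigma g$ is a nonnegative combination of a linearly independent family $B$ of tight constraints. Then $w_\sigma=\sigma u_B+v_B$.

Some $B$ occurs for an unbounded set of $\sigma$. Dividing by $\sigma$ shows that $-\Pi_Bg$ has nonnegative coefficients, and feasibility shows that $B$ rejects no other point. Almost surely, for all of the finitely many candidates $B$, no coefficient is zero and $r_i\ne v_B\cdot z_i$ for $i\notin B$. Thus $B$ is a basis.

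(iii) Fix an index set $B$ with independent vectors. The reflection $g\mapsto2\Pi_Bg-g$ preserves the law of $g$ and the admissibility of $B$, and it changes $u_B$ to $-u_B$. Negating all marks changes $v_B$ to $-v_B$. Together these operations negate $(\sigma u_B+v_B)\cdot z_i-r_i$ for every $i$.

So $B$ is an anti-basis with the same probability as it is a basis of the sequence with negated marks. That sequence does not depend on $B$. Summing over $B$ and applying (i) completes the proof. □

The next proof applies Lemma 2 to samples whose class proportions differ from those of $P$. It uses one choice of proportions for bases and another for anti-bases.

*Proof of Theorem 2.* For a nonnegative function $F$ of $(B,g)$, put
$$\langle F\rangle:=\sum_{j=0}^{d+1}\frac{n^j}{j!}\,\mathbb E_{B\sim\nu^j,\,g}\big[F\cdot\mathbf 1\{B\text{ is admissible}\}\big].$$

*Step 1: changing the class proportions.* Fix $\chi_+,\chi_->0$ and put $\chi^B=\prod_{i\in B}\chi_{y_i}$. Consider a Poisson sample whose intensity on class $y$ is $n\chi_y\nu$.

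Given $B$ and $g$, this sample contains no rejected point with probability $\exp(-n\sum_yp_y\chi_yq_y)$. It contains no accepted point with probability $\exp(-n\sum_yp_y\chi_y(1-q_y))$. Summing over subfamilies (the Mecke formula), the expected numbers of bases and of anti-bases are the left sides of
$$\Big\langle\chi^B\exp\Big(-n\sum_yp_y\chi_yq_y\Big)\Big\rangle\le1,\tag6$$
$$\Big\langle\chi^B\exp\Big(-n\sum_yp_y\chi_y(1-q_y)\Big)\Big\rangle\le1.\tag7$$
The inequalities follow from Lemma 2(i) and (iii).

*Step 2: returning to the sample $T$.* Let $\hat B$ be the basis of $T$ when $T$ is separable, and put $\hat q=q(\hat B)$. An admissible subfamily of size $j$ is a basis with conditional probability $(1-\bar q)^{n-j}$. Since $n!\le e\sqrt n\,(n/e)^n$,
$$\binom nj(1-\bar q)^{n-j}=\frac{n!}{n^n}\,\frac{n^j}{j!}\,\frac{(n(1-\bar q))^{n-j}}{(n-j)!}\le e\sqrt n\,\frac{n^j}{j!}\,e^{-n\bar q}.$$
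Hence, for every Borel set $U\subset[0,1]^2$,
$$\mathbb P(T\text{ separable},\ \hat q\in U)\le e\sqrt n\,\big\langle e^{-n\bar q}\,\mathbf 1\{q\in U\}\big\rangle.\tag8$$

*Step 3: the entropy constraint.* For $\varphi\in\mathbb R^2$ put
$$D_\varphi(q):=\sum_yp_y\big[q_y(1+\varphi_y)-(1-q_y)e^{\varphi_y}\big].$$
The maximising choice is $e^{\varphi_y}=q_y/(1-q_y)$, understood as a limit when $q_y\in\{0,1\}$. It gives
$$\sup_\varphi D_\varphi(q)=p_+\psi(q_+)+p_-\psi(q_-).\tag9$$

Fix $\varphi$ and $s\in(0,1)$. Use (6) with $\chi_y=e^{-s\varphi_y}$ and (7) with $\chi_y=e^{(1-s)\varphi_y}$. Apply Hölder's inequality with weights $1-s$ and $s$. The factors $\chi^B$ cancel, leaving
$$\Big\langle\exp\Big(-n\sum_yp_y\big[(1-s)q_ye^{-s\varphi_y}+s(1-q_y)e^{(1-s)\varphi_y}\big]\Big)\Big\rangle\le1 .$$
The sum over $y$ equals $\bar q-sD_\varphi(q)+O(s^2)$, with a constant depending only on $\varphi$. Given $\eta>0$, choose $s$ so small that this remainder is at most $s\eta/2$ in absolute value. By (8),
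$$\mathbb P\big(T\text{ separable},\ D_\varphi(\hat q)>\eta\big)\le e\sqrt n\,e^{-ns\eta/2}.\tag{10}$$

*Step 4: the dimension constraint.* Use (6) with $\chi_\pm=e^{-s}$. Since $|B|\le\rho n+1$, we get $\langle\exp(-ne^{-s}\bar q)\rangle\le e^{s(\rho n+1)}$. By (8),
$$\mathbb P\Big(T\text{ separable},\ \sum_yp_y\hat q_y>\rho+\eta\Big)\le e\sqrt n\,e^{s(\rho n+1)-n(1-e^{-s})(\rho+\eta)}.\tag{11}$$
For small $s$ this is exponentially small in $n$.

*Step 5: conclusion.* The points of $[0,1]^2$ at distance at least $\varepsilon/2$ from $K$ form a compact set. By (9), it is covered by finitely many open sets of the forms $\{D_\varphi>\eta\}$ and $\{\bar q>\rho+\eta\}$ with $\eta>0$. The cover depends only on $p,\rho,\varepsilon$. By (10) and (11), outside an event of probability $Ce^{-cn}$, a separable $T$ has $\hat q$ within $\varepsilon/2$ of $K$.

The hyperplane $f_\sigma(x)=w_\sigma\cdot(x,1)$ separates $T$. Because the marks are positive, it classifies each point accepted by $\hat B$ correctly for all large $\sigma$. By Fatou's lemma, $\limsup_\sigma\mathrm{err}_y(f_\sigma)\le\hat q_y$. A sufficiently large $\sigma$ gives the required hyperplane. □

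### 3.2 From the Inequality to the Thresholds

*Proof of the lower bounds in Theorem 1.* Theorem 2 and (1) give
$$\Lambda_{\mathrm{ACC}}\ge\min_{q\in K}\Big(1-\frac{q_++q_-}2\Big),\qquad\Lambda_{\mathrm{AROC}}\ge\min_{q\in K}(1-q_+)(1-q_-).$$
Fix $q\in K$. By (9), $D_\varphi(q)\le0$ for every $\varphi$.

(i) Take $\varphi_\pm=\pm\ell$, where $\ell=\ln\frac{1-p}p\ge0$. The inequality $D_\varphi(q)\le0$ becomes
$$q_++q_--1\le\ell\,\big((1-p)q_--p\,q_+\big).\tag{12}$$
Suppose that $q_++q_->1$. Then $\ell>0$, so $p<1/2$. Moreover $(1-p)q_->p\,q_+>p(1-q_-)$, which gives $q_->p$. Therefore
$$\rho\ge\bar q=p(q_++q_-)+(1-2p)q_->p+(1-2p)p=2p(1-p).$$

(ii) We have $(1-q_+)(1-q_-)\ge1-q_+-q_-\ge1-\rho/p$. This is at least $1/2$ when $\rho\le p/2$.

(iii) The choice $\varphi=0$ gives $\bar q\le1/2$, so $\bar q\le\rho_*$. The bound follows from
$$(1-p)(q_++q_-)=\bar q+(1-2p)q_+\le\rho_*+1-2p.$$

(iv) With $H$ the binary entropy, $-\ln(1-q_y)=\psi(q_y)+H(q_y)\le\psi(q_y)+\ln2$. The entropy constraint gives
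$$p\big(\psi(q_+)+\psi(q_-)\big)\le-(1-2p)\psi(q_-)\le\kappa.$$
Hence $(1-q_+)(1-q_-)\ge\frac14e^{-\kappa/p}$. □

### 3.3 Noise-Free Data

If the whole population is linearly separable, then one separating hyperplane is perfect and total anti-learning is impossible. However, no algorithm can be relied on to find that hyperplane, and the exponential rate of Theorem 1(iv) persists.

**Theorem 3.** *There are absolute constants $p_0,c>0$ with the following property. Let $p\le p_0$, and let $\mathcal A$ be any algorithm, possibly randomised, that returns a separating hyperplane whenever one exists. Then there are linearly separable distributions $P_n$ in dimension $\lfloor n/16\rfloor+1$, with $p_+=p$, such that $\mathrm{AROC}(\mathcal A(T))\le e^{-c/p}$ with high probability.*

*Proof.* Put $k=\lfloor n/16\rfloor$. The constants $L\ge1$ and $M\ge4$ are chosen below. Let $Q$ give probability $1-p$ to negative points $(1,G)\in\mathbb R\times\mathbb R^k$, probability $p-n^{-1/2}$ to positive points $(M,G)$, and probability $n^{-1/2}$ to the origin with a positive label.

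For a unit vector $\theta\in\mathbb R^k$, obtain $P_\theta$ by keeping these weights and conditioning $G$. For negative points condition on $\theta\cdot G<L$, and for positive points on $2ML<\theta\cdot G<2ML+1$. The hyperplane $1-2x_0+\theta\cdot x'/L$ separates $P_\theta$.

Let $p\le1/4$, and let $E$ be the event that $T$ contains the origin and has at most $2pn$ positive points. Its probability tends to 1 and does not depend on $\theta$. The second conditioning event has Gaussian probability at least $e^{-6M^2L^2}$. So, on $E$,
$$\frac{dP_\theta^n}{dQ^n}\le\Phi(L)^{-n}e^{12pnM^2L^2}.\tag{13}$$

Write the output of $\mathcal A$ as $f=b-\gamma x_0+w\cdot x'$, taking $f=0$ on inseparable samples. Choose $\theta$ uniformly, and consider the inequalities
$$\max_{i:\,y_i=-1}w\cdot G_i\ge\|w\|/3,\qquad\theta\cdot w\le\|w\|/(18L).\tag{14}$$
Under $Q$, the first fails on $E$ with probability at most $e^{-c_0n}$ for large $n$, by Lemma 1(i). Here $c_0>0$ is absolute. Under $Q$ the vector $w$ is independent of $\theta$, so the second fails with probability at most $e^{-k/(648L^2)}$. This uses the spherical cap bound $\mathbb P(\theta_1>t)\le e^{-kt^2/2}$ [2].

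Put $\zeta=\frac13\min\big(c_0,\,1/(12000L^2)\big)$. Since Gaussian tails decay faster than $L^{-2}$, we can fix $L$ with $-\ln\Phi(L)\le\zeta$. Let $M^2=\zeta/(12pL^2)$, which is at least 16 for small $p$. Then the right side of (13) is at most $e^{2\zeta n}$. Consequently, under $P_\theta$ and on average over $\theta$, (14) fails on $E$ with probability at most $2e^{-\zeta n}$. Fix a $\theta$ for which this bound holds, and let $P_n=P_\theta$.

When $E$ and (14) hold, $\gamma>\|w\|/3$, as in (4). Let $w_\perp$ be the component of $w$ orthogonal to $\theta$. For new points $x^+=(M,G)$ and $x^-=(1,\tilde G)$ we have $0<\theta\cdot G<3ML$, so $(\theta\cdot w)(\theta\cdot G)\le M\gamma/2$. Since $M\ge4$,
$$f(x^+)-f(x^-)\le-M\gamma/4+w_\perp\cdot G-w\cdot\tilde G .$$
The conditioning does not affect $w_\perp\cdot G$, and it multiplies the density of $\tilde G$ by at most 2. Without it, the random part is a centred Gaussian of variance at most $18\gamma^2$. The right side is therefore nonnegative with probability at most $e^{-M^2/576}$. The origin contributes $o(1)$ to the AROC, and $M^2$ is a constant multiple of $1/p$. □

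## 4 Discussion

**Anti-learning needs neither exact symmetry nor $n\le d$.** In the experiments of [9], added noise moves performance back to the level of guessing. In Example 1 both classes are Gaussian, and there are more than two training points per dimension. For AROC, total anti-learning is possible up to $n=4d$ with balanced classes, and much further with a rare class.

**Perfect anti-learning cannot be total.** The class symmetric polyhedron gives $\mathrm{ACC}=\mathrm{AROC}=0$ off the training set for a cone of classifiers with suitable offsets. Under i.i.d. sampling with fixed $p$, neither value can be forced on all separating hyperplanes. The floors $1/4$ and $\frac14e^{-\kappa/p}$ do not depend on the dimension.

**The meaning of the ACC threshold.** A count of support vectors yields only $\bar q\le\rho$, which rules out total anti-learning for $\rho\le p$. The entropy inequality moves this boundary to $2p(1-p)$. This is the rate of sign changes in a sequence of random labels, and so it is the degree per example at which polynomials begin to fit pure noise. The upper and lower bounds meet at $q=(1-p,p)$, where the entropy inequality is an equality.

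**Relation to other work on anti-learning.** Further biological and synthetic examples appear in [8, 12]. Bleakley and Ramdas [3] show that, with one example per class, the nearest neighbour rule can be below chance while specially designed rules beat it. The rare point in Example 2 plays a role similar to that of the noisy points used by Long and Servedio [10] against convex boosters. The negative results about balanced performance in these works concern particular methods. Theorem 1 concerns all separating hyperplanes for one distribution at a time, which also distinguishes it from No-Free-Lunch theorems.

**Relation to work on interpolation.** The spread of test errors over the set of interpolating classifiers is studied in [6, 13], and maximal margin classifiers under class imbalance are studied in [11, 15]. These analyses treat specific data models. Theorem 1 optimises over all distributions. We know of no earlier determination of its thresholds.

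**Origins of the tools.** Decomposing a Gaussian projection by faces is standard in conic integral geometry [1]. The case $\varphi=0$ of the argument is close in spirit to the inequality of Wagner and Welzl [14], which compares arbitrary absolutely continuous distributions with the symmetric ones of Wendel [16]. Step 4 is a bound of the type proved for scenario programs by Campi and Garatti [4]. The separability calculations follow the Gaussian width method of [7]; see also [5]. The additional idea in Theorem 2 is to reweight the classes in opposite directions for bases and anti-bases.

**Future Research.** The thresholds are exact, but three questions remain.

1. What are $\Lambda_{\mathrm{ACC}}$ and $\Lambda_{\mathrm{AROC}}$ at a fixed point inside the anti-learning region?
2. Is $\kappa$ the correct constant in the exponent of Theorem 1(iv)?
3. Where are the thresholds for the noise-free problem of Section 3.3?

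## Conclusions

I.i.d. data can make every linear classifier that fits the training set worse than random. For balanced accuracy this is possible exactly when the classes are unequal and $n/d<1/(2p(1-p))$. For the area under the ROC curve it is possible exactly when $n/d<2/p$. In these ranges anti-learning can be a property of the data alone, and a learner can then avoid it only by accepting training errors or by leaving the class of hyperplanes.

## Appendix: Proof of Lemma 1, Section 2

For a nonempty compact set $U$ of unit vectors, let $\omega(U)=\mathbb E\max_{u\in U}\mathbf h\cdot u$, where $\mathbf h$ is a standard Gaussian vector. We use Gordon's comparison inequality [7] together with Gaussian concentration, in the following form. For two such sets $U,V$ and a standard Gaussian matrix $W$ of matching size,
$$\mathbb P\Big(\min_{u\in U}\max_{v\in V}u^\top Wv\ge\omega(V)-\omega(U)-t\Big)\ge1-e^{-t^2/2}.\tag{15}$$

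A 1-Lipschitz function of $\mathbf h$ has variance at most 1. Hence $\sqrt k-1\le\mathbb E\|\mathbf h\|\le\sqrt k$ in $\mathbb R^k$, and $\mathbb E\|\mathbf h_+\|\ge\sqrt{m/2}-1$ in $\mathbb R^m$.

(i) Let $U$ be the unit sphere of $\mathbb R^k$, let $V$ be the set of nonnegative unit vectors of $\mathbb R^m$, and let $W=\Gamma^\top$. Every $x\in\mathbb R^m$ satisfies
$$\|x_+\|-|x_1|\le\max_{v\in V}v\cdot x\le\|x_+\|.$$
The first inequality gives $\omega(V)\ge\sqrt{m/2}-2$. The second, together with (15), gives the claim.

(ii) Suppose $\Gamma w+a>0$ has no solution. Then neither does the homogeneous system $\Gamma w+\tau a>0$, $\tau>0$. By Gordan's theorem of the alternative, $\Gamma^\top\alpha=0$ for some $\alpha$ in
$$U=\{\alpha\ge0:\ \|\alpha\|=1,\ a\cdot\alpha\le0\}.$$
If $U$ is empty, there is nothing to prove. Otherwise, every $\alpha\in U$ satisfies
$$\mathbf h\cdot\alpha\le(\mathbf h-\beta a)\cdot\alpha\le\|(\mathbf h-\beta a)_+\|,$$
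so $\omega(U)\le\Omega$. Apply (15) with $W=\Gamma$ and $V$ the unit sphere of $\mathbb R^k$. With the stated probability,
$$\min_{\alpha\in U}\|\Gamma^\top\alpha\|\ge\sqrt k-1-\Omega-t>0,$$
so no such $\alpha$ exists.

(iii) This is the standard bound $\mathbb E\|\Gamma\|\le\sqrt m+\sqrt k$, combined with Gaussian concentration. □
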